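# The affine hull of the betweenness polytope using a single exchange

Claude

*Autonomous unpublished manuscript*

**Abstract** Caprara, Oswald, Reinelt, Schwarz and Traversi proved that the triangle equations define the affine hull of the betweenness polytope of a graph. Hence the polytope has dimension $m(n-2)-r$ if the graph has $n$ vertices, $m$ edges and $r$ triangles. We give a simpler, self-contained proof for all graphs. It exchanges two consecutive vertices in one arrangement, which is chosen so that the resulting change in a given linear function is a sum of absolute values. The same idea reproves that, for odd $p\ge 3$, the star inequality defines a facet of the betweenness polytope of the star with $p$ leaves.

**Keywords** Linear arrangement problem · Betweenness polytope · Affine hull · Facets

**Mathematics Subject Classification** 90C27 · 90C57

## 1 Introduction

In Minimum Linear Arrangement (MinLA), the vertices of a graph $G$ must be lined up at unit spacing so that the total length of the edges is as small as possible. The length of an edge exceeds by one the number of vertices lying between its endpoints. MinLA is therefore a linear optimization problem over the *betweenness polytope* $P_{\mathrm{BTW}}(G)$, whose coordinates record which vertices lie between the endpoints of which edges.

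Caprara, Oswald, Reinelt, Schwarz and Traversi [3] based an exact algorithm for MinLA on this polytope. Their main structural result [3, Proposition 2] is that all its valid equations come from one obvious fact: each triangle of $G$ has exactly one middle vertex. They also determine which star inequalities define facets when $G$ is the star itself [3, Proposition 5].

This paper gives a simpler proof of the first result, at full strength. The proof in [3] fixes its arrangements in advance and combines them so that unwanted terms cancel. We let the equation under study choose the arrangement. All the terms then have the same sign, so each of them must vanish and nothing has to be cancelled. A similar choice yields the second result. Neither proof relies on anything beyond elementary linear algebra and the definition of a facet.

Section 2 reviews the earlier proofs and defines the polytope. Section 3 contains the new proofs, and Sect. 4 compares them with those of [3].

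We use the following notation. The graph $G=(V,E)$ is simple and undirected, with $n\ge2$ vertices, $m$ edges and $r$ triangles. It need not be connected. An *arrangement* is a sequence listing each vertex once, and a *triple* is a set of three vertices. We write $K_n$ for the complete graph and $K_{1,p}$ for the star with $p$ leaves.

## 2 The betweenness formulation

We first describe the closest earlier work and what we borrow from it. We then introduce the variables.

### 2.1 Previous proofs

The proof in [3] starts with $G=K_n$. For each triple, an alternating sum of the vectors of four arrangements gives a vector with two nonzero components, and a relabelling gives a second such vector. Adding these vectors to a common base point produces, with that point, $2\binom n3+1$ affinely independent points of the affine hull. A further argument handles general $G$, by regarding a valid equation for $G$ as one for $K_n$ and examining its multipliers.

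For $K_n$, the polytope is that of Amaral's formulation of Single-Row Facility Layout [1]. Its dimension $n(n-1)(n-2)/3$ was determined by Sanjeevi and Kianfar [5]. As we recall it, their proof also isolates coefficients by combining several exchanges of consecutive elements. Buchheim, Wiegele and Zheng [2] study the equations of the quadratic linear ordering polytope, of which the betweenness polytope is an affine image.

Gutin, Kim, Mnich and Yeo [4] consider unweighted families of betweenness constraints that never contain all three constraints on one triple. Their second-moment estimate, which is partly computer-assisted and has a stronger quantitative purpose, implies that the number of satisfied constraints in such a nonempty family is not constant.

Exchanging consecutive vertices is thus an established tool, and the four arrangements of [3] amount to two such exchanges. We claim no novelty for Observation 1 below, which records the effect of an exchange. Choosing signs so as to obtain a sum of absolute values is also a familiar device. Our contribution is to use it to place the remaining vertices, which to our knowledge has not been done for this polytope.

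### 2.2 Betweenness variables

There is one variable $x_{ikj}$ for each edge $\{i,j\}\in E$ and each vertex $k\notin\{i,j\}$, where $ikj$ and $jki$ denote the same index. The set $T$ of indices has $m(n-2)$ elements. The vector of an arrangement has $x_{ikj}=1$ if $k$ lies between $i$ and $j$, and $x_{ikj}=0$ otherwise. The polytope $P_{\mathrm{BTW}}(G)\subseteq\mathbb R^T$ is the convex hull of these vectors. Each triangle $\{i,j,k\}$ of $G$ gives the valid *triangle equation*

$$x_{jik}+x_{ijk}+x_{ikj}=1. \tag{1}$$

For a coefficient vector $a\in\mathbb R^T$ we adopt the convention

$$a_{ikj}:=0\quad\text{if }\{i,j\}\notin E. \tag{2}$$

We write $a(\sigma)$ for the value of $a^\top x$ at the vector of the arrangement $\sigma$. This value is a sum with one term per triple: a triple whose vertices appear in $\sigma$ in the order $u,v,w$ contributes $a_{uvw}$.

## 3 The Betweenness Polytope

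Both proofs use the following identity.

**Observation 1** *Let $a\in\mathbb R^T$, let $i,j$ be distinct vertices, and put $\delta_k:=a_{ijk}-a_{jik}$ for $k\in V\setminus\{i,j\}$. If $L$ and $R$ are (possibly empty) sequences such that $(L,i,j,R)$ is an arrangement, then*

$$a(L,i,j,R)-a(L,j,i,R)=\sum_{k\in R}\delta_k-\sum_{k\in L}\delta_k. \tag{3}$$

*Proof* Only the triples $\{i,j,k\}$ change their order. Such a triple contributes $a_{ijk}-a_{jik}=\delta_k$ to the difference if $k\in R$, and $a_{kij}-a_{kji}=-\delta_k$ if $k\in L$. □

### 3.1 Affine hull and dimension

**Proposition 1** ([3, Proposition 2]) *For every graph $G$, the $r$ triangle equations (1) are linearly independent and define the affine hull of $P_{\mathrm{BTW}}(G)$. In particular, $\dim(P_{\mathrm{BTW}}(G))=m(n-2)-r$.*

*Proof* The equations (1) are valid, and they are independent because their supports are disjoint. It remains to show that every valid equation $a^\top x=b$ is a linear combination of them.

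Take any two distinct vertices $i,j$. In (3), put into $L$ the vertices $k$ with $\delta_k<0$, and into $R$ those with $\delta_k\ge0$. Both arrangements have value $b$, so

$$0=\sum_{k\in V\setminus\{i,j\}}|a_{ijk}-a_{jik}|.$$

Hence $a_{ijk}=a_{jik}$ for all distinct $i,j,k$. That is, the three coefficients of a triple, one for each choice of the middle vertex, are equal. If the triple is not a triangle, one of them is zero by (2), and so all three are.

Thus $a^\top x$ is a linear combination of the left-hand sides of (1). Evaluating at any arrangement shows that $b$ is the same combination of the right-hand sides. □

### 3.2 Star inequalities

Now let $G=K_{1,p}$, with center $c$ and leaf set $S$. Its *star inequality* is

$$\sum_{i\in S}\ \sum_{k\in S\setminus\{i\}}x_{cik}\ \ge\ \left\lfloor\frac{(p-1)^2}{4}\right\rfloor. \tag{4}$$

To stay on the face defined by (4), an exchange involving $c$ needs $L$ and $R$ to have prescribed sizes. We therefore split the numbers $\delta_k$ at their median instead of at zero.

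**Proposition 2** ([3, Proposition 5]) *Let $p\ge3$. Inequality (4) is valid for $P_{\mathrm{BTW}}(K_{1,p})$. For odd $p$, it defines a facet of this polytope. For even $p$, it is a positive combination of the $p$ star inequalities obtained by deleting one leaf, and it does not define a facet.*

*Proof* The polytope is full-dimensional by Proposition 1. For two leaves $i,k$, the sum $x_{cik}+x_{cki}$ is $1$ if they lie on the same side of $c$, and $0$ otherwise. So if $s$ leaves precede $c$, the left-hand side of (4) equals

$$\binom s2+\binom{p-s}2=\frac{p(p-2)+(p-2s)^2}{4}.$$

The right-hand side is $p(p-2)/4$ for even $p$ and $(p(p-2)+1)/4$ for odd $p$. This proves validity.

Let $p=2q+1$. By the formula above, an arrangement is *tight*, i.e., satisfies (4) with equality, exactly when $s\in\{q,q+1\}$. Suppose that $a^\top x=b$ holds for all tight arrangements. It suffices to show that all components of $a$ are equal, since the affine hull of the face is then the hyperplane given by (4).

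First, any two leaves $i,j$ can be placed consecutively in a tight arrangement, on the side of $c$ that has $q+1\ge2$ leaves. Exchanging them preserves tightness. By (2), $\delta_k=0$ for every other leaf $k$, so (3) gives $\delta_c=0$. In other words,

$$a_{cij}=a_{cji}. \tag{5}$$

Second, apply (3) to the pair $c,i$, where $i$ is a leaf. By (2), we now have $\delta_k=a_{cik}$ for each of the other $2q$ leaves $k$. Sort these leaves by nondecreasing $\delta_k$, and let $L$ be the first $q$ and $R$ the last $q$. Both $(L,c,i,R)$ and $(L,i,c,R)$ are tight, so the $q$ largest numbers $\delta_k$ have the same sum as the $q$ smallest. All $2q$ numbers are therefore equal. Hence $a_{cik}$ depends only on $i$, and by (5) it does not depend on $i$ either.

For even $p$ we repeat the count made in [3]. The $p$ star inequalities with one leaf deleted are valid, because deleting a vertex from an arrangement preserves betweenness among the others. Each has right-hand side $(p-2)^2/4$, and each variable occurs in $p-2$ of them. Their sum divided by $p-2$ is thus exactly (4). They are not multiples of one another and the polytope is full-dimensional, so (4) does not define a facet. □

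## 4 Concluding remarks

The proof of Proposition 1 removes three steps from the proof in [3]:

- the computation of alternating sums of four arrangement vectors;
- the construction of a base point and of an affinely independent family;
- the separate treatment of $K_n$, followed by the transfer to $G$.

In their place, one comparison of two arrangements deals with all $n-2$ triples through a pair of vertices. For Proposition 2 the saving is smaller: sorting replaces the alternating sum of four arrangements used in [3].

The argument is also constructive. Suppose that $a^\top x$ is not a combination of the left-hand sides of (1). Then some pair $i,j$ has a nonzero $\delta_k$, and the proof exhibits two arrangements, one exchange apart, whose values differ by exactly $\sum_k|\delta_k|>0$.
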